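\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Msumu}{M_{\mathrm{sum},u}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\ee}{\mathrm{e}}
\begin{document}

\title{How far nonlinearity can protect memory from stationary input noise
in recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Some noises, however strong, cost a large linear recurrent network a vanishing
fraction of its memory. We determine how far this immunity extends to nonlinear
networks. The input is i.i.d.\ and uniform, and an independent stationary noise
with finite moments is added before it enters the network. The memory of $N$
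nodes is summed over the first $N$ delays, with $N\to\infty$. At noise-to-signal
ratio $r$, the best networks of polynomial degree $d$ keep at least a fraction
$1/(1+rs_d)$ of the capacity, and exactly $1-rs_d+o(r)$ as $r\to0$, for a
constant $s_d$ of the noise. Three properties are proved.
First, for unrestricted networks the constant is the share of the noise variance
not explained by its Pinsker factor, so immunity at every intensity is possible
exactly for noise of zero Kolmogorov--Sinai entropy.
Second, at any finite degree, immunity at one intensity implies immunity at all
intensities.
Third, every nonincreasing sequence $s_d$ in $[0,1]$ occurs. Moreover, for all
integers $k\ge2$ and $r\ge1$, there is a white noise that limits every network of
degree below $k$ to capacity $N/(1+r)$ and is harmless at degree $k$.

\begin{description}
\item[Keywords]
noise, memory capacity, nonlinear RNN, entropy, polynomial degree.
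\end{description}
\end{abstract}

\maketitle

\textit{Introduction}.---A physical system that stores its recent inputs also
stores the disturbances that arrive with them. To use such a system for
computation, one needs to know how much of the resulting loss is unavoidable and
how much a better design could recover. For recurrent neural networks (RNNs), the
standard measures are the memory function (MF) and its sum over delays, the memory
capacity (MC)~\cite{jaeger,dambre}. With an independent and identically
distributed (i.i.d.) input, the MC is at most the number $N$ of nodes, and i.i.d.\
noise lowers it~\cite{jaeger,white,dambre}.

Guan, Kubota, Kuniyoshi, and Nakajima~\cite{guan} treated a correlated noise that
shares the input weights of a linear RNN. With as many delays as nodes, they
obtained
\begin{equation}
\Msumu=\sum_{i=1}^N\frac{1}{1+r\lambda_i}\ \ge\ \frac{N}{1+r},
\label{eq:guan}
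\end{equation}
where $r$ is the noise-to-signal ratio (NSR) and the $\lambda_i$ are the
eigenvalues of the autocorrelation matrix of the noise. The power spectral density
(PSD) thus fixes the loss. For some noises, such as a sinusoid,
$\Msumu/N\to1$ at every intensity. They explained this by splitting the noise into
a random part and a time-dependent function, and they left nonlinear networks
open. Other studies bound the MC of nonlinear networks~\cite{gonon}, show that
noise lowers the total processing capacity~\cite{massar}, or optimize the input
encoding of a noisy network~\cite{cui}. To our knowledge, none of them determines
which noises a nonlinear network can ignore, or how much nonlinearity this takes.

The closest results come from filtering theory. Furstenberg~\cite{furstenberg}
proved that a zero-entropy process can be recovered from its sum with an i.i.d.\
process; see Refs.~\cite{garbit,lev} for extensions. This is a sufficient
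condition, and it places no bound on the complexity of the filter. Estimation from
weak observations has been studied for Gaussian channels~\cite{guo} and Markov
chains~\cite{chigansky}, and estimation by low-degree polynomials for planted
models in statistics~\cite{schramm}.

In this paper, we find the sharp replacement for the inequality in
Eq.~(\ref{eq:guan}) at each degree of nonlinearity. First, we prove a lower bound
on the memory loss of arbitrary networks that is exact for weak noise. It shows
that Furstenberg's condition is also necessary for immunity at every intensity.
Second, we bound the loss at finite degree for all intensities. Third, we construct
noises for which any prescribed degree is the first to help.

\textit{Methods}.---As in Ref.~\cite{guan}, the input $u_t$ is i.i.d.\ and uniform
on $[-1,1]$, and the network receives only the sum
\begin{equation}
y_t=u_t+v_t,\qquad v_t=\varepsilon z_t,\qquad r=3\varepsilon^2>0 .
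\end{equation}
Throughout, a \emph{noise} is a strictly stationary process
$(z_t)_{t\in\mathbb Z}$, independent of $u$, with mean $0$, variance $1$, and all
moments finite. It does not depend on $N$. It is \emph{white} if its values at
different times are uncorrelated, that is, if its PSD is flat.

A \emph{network} is any square-integrable state
$\bm x_t=\Phi(y_t,y_{t-1},\dots)\in\mathbb R^N$. This includes the echo state
networks
\begin{equation}
\bm x_{t+1}=\tanh(\bm W\bm x_t+\bm w\,y_{t+1}+\bm b).
\label{eq:esn}
\end{equation}
Let $\cP_d=\cP_d(r)$ be the mean-square closure of the polynomials of total degree
at most $d$ in finitely many of the $y_t$, $t\in\mathbb Z$. Let $\cP_\infty$ be
the space of all square-integrable functions of $y$. A network has
\emph{degree at most $d$} if all its nodes lie in $\cP_d$. Stable linear RNNs have
degree $1$, and $d=\infty$ imposes no restriction.

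The MF and MC are
\begin{align}
M[u_{t-\tau}]&=1-\min_{\bm w_{\rm out}}
\frac{\EE(\bm w_{\rm out}^\top\bm x_t-u_{t-\tau})^2}{\EE u_0^2},\\
\Msumu&=\sum_{\tau=0}^{N-1}M[u_{t-\tau}],
\end{align}
with $N$ delays as in Eq.~(\ref{eq:guan}). We study the best retained fraction
\begin{equation}
m_d(r)=\lim_{N\to\infty}\ \sup\frac{\Msumu}{N},
\label{eq:md}
\end{equation}
where the supremum runs over $N$-node networks of degree at most $d$. The limit
exists, it bounds the MF of every such network at every delay, and for $d=\infty$
it is reached by networks of the form (\ref{eq:esn})
(Proposition~\ref{prop:reduction} in Supplementary material). We call the noise
\emph{harmless} at degree $d$ and NSR $r$ if $m_d(r)=1$.

\textit{Results}.---Let $\cA_d$ be the space of functions of $z$ that belong to
$\cP_d(r)$ for every $r$. These are the features of the noise that can be
extracted at degree $d$, however weak the noise is. Write $z_0=a+n$, where $a$ is
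the orthogonal projection of $z_0$ onto $\cA_d$, and put $s_d=\EE n^2$. This is a
canonical version of the splitting in Ref.~\cite{guan}, and it depends on the
degree:
\begin{equation}
1\ge s_1\ge s_2\ge\dots\ge s_\infty\ge0 .
\label{eq:monotone}
\end{equation}
For every noise and every $1\le d\le\infty$, we prove
\begin{align}
m_d(r)&\ge\frac1{1+rs_d}\quad\text{for all }r>0,\label{eq:guarantee}\\
m_d(r)&=1-rs_d+o(r)\quad\text{as }r\to0 \label{eq:slope}
\end{align}
(Proposition~\ref{prop:reduction} and Theorems~\ref{thm:finite}
and~\ref{thm:pinsker}). By Eq.~(\ref{eq:slope}), no smaller constant is possible
in Eq.~(\ref{eq:guarantee}). For $d=1$, classical smoothing theory~\cite{wiener}
gives $m_1(r)=\int_0^1df/(1+rS(f))$, where $S$ is the density of the absolutely
continuous part of the noise spectrum. This is the limit of the sum in
Eq.~(\ref{eq:guan}) divided by $N$, and $s_1=\int_0^1S(f)\,df$.

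First, we identify the constant for arbitrary networks. Let $\Pi$ be the Pinsker
$\sigma$-algebra of the noise, its largest factor of zero Kolmogorov--Sinai
entropy. For a noise with finitely many values, $\Pi$ is the information in the
infinitely remote past. We obtain
\begin{equation}
s_\infty=\EE\big(z_0-\EE[z_0\mid\Pi]\big)^2
\label{eq:pinsker}
\end{equation}
(Theorem~\ref{thm:pinsker}). Hence $m_\infty(r)=1$ for all $r$ if and only if the
noise has zero entropy.

At the other extreme, $\Pi$ is trivial when the noise is a stationary function of
an i.i.d.\ sequence. This covers every Gaussian noise with an absolutely
continuous spectrum, including a power law with a fixed cutoff. To first order in
$r$, such a noise costs the best network as much as i.i.d.\ noise does. There is
no conflict with the power-law immunity in Ref.~\cite{guan}, where the lowest
frequency is $1/N$ and the noise therefore changes with the network size.

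Second, we consider finite $d$. We find that $m_d(r)=1$ holds either for all $r$
or for none (Theorem~\ref{thm:finite}). The independence of intensity observed for
linear RNNs is thus a property of bounded degree. It fails for $d=\infty$: i.i.d.\
signs $z_t=\pm1$ are harmful when weak, but a threshold removes them when $r\ge3$.

It follows that a noise of positive entropy is never harmless at a finite degree.
If such a noise is also bounded, there is a constant $c>0$, depending only on the
noise, with
\begin{equation}
1-m_d(r)\ \ge\ r\,c^{\,d}(1+r)^{-3d/2}
\label{eq:exponential}
\end{equation}
for all $d<\infty$ and all $r$ (Theorem~\ref{thm:exponential}). For i.i.d.\ signs
and $r\ge108$, the loss is at most $2r(27/r)^{d/2}$, so the exponential dependence
on $d$ cannot be improved.

Third, we ask whether some fixed degree is enough against zero-entropy noise. It
is not. Consider the polynomial phase
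\begin{equation}
\phi_t=\gamma t^k+\theta_{k-1}t^{k-1}+\dots+\theta_0 \pmod 1,
\label{eq:phase}
\end{equation}
with fixed $\gamma$ and independent uniform $\theta_l\in[0,1)$. Fix integers
$k\ge2$ and $r\ge1$. Let $v_t$ be the increasing function of $\phi_t$ that is
distributed as a sum of $r$ independent copies of $u_0$. This noise is white, and
for almost every $\gamma$,
\begin{equation}
m_d(r)=\begin{cases}1/(1+r) & (d<k),\\ 1 & (d\ge k)\end{cases}
\label{eq:jump}
\end{equation}
(Theorem~\ref{thm:weyl}). For $d<k$, the bound $N/(1+r)$ holds at every finite
$N$, even if the MF is summed over all delays. At $r=100$, the value used for the
brain signals in Ref.~\cite{guan}, one extra degree raises the retained fraction
from below $1\%$ to $100\%$.

More generally, Eq.~(\ref{eq:monotone}) is the only constraint on the constants.
Every such sequence occurs, and it occurs for a white noise whenever $s_1=1$
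(Theorem~\ref{thm:profile}). A flat PSD therefore gives no information about
$s_2,s_3,\dots,s_\infty$. There is even a noise with $s_\infty=0$ and $s_d=1$ for
every finite $d$.

Finally, we turn to the chirp $z_t=\sqrt2\cos2\pi\phi_t$, which for $k=1$ is the
sinusoid of Ref.~\cite{guan}. For $k\ge2$, it has $s_d=1$ for all $d<2k-1$. For
almost every $\gamma$, it is harmless at degree $2k-1$ if and only if two
different multisets of $k$ integers have equal power sums for the exponents
$1,\dots,k-1$ (Theorem~\ref{thm:chirp}). These are the ideal solutions of the
Prouhet--Tarry--Escott problem, which are known to exist for $k\le10$ and
$k=12$~\cite{pte}. For these $k$, the least sufficient degree is exactly $2k-1$.

Three limitations remain. The networks that reach $m_d(r)$ are designed for the
noise and compute without internal error, so our positive results say nothing
about random reservoirs. We give no rate of convergence in $N$. Lastly, except in
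Theorem~\ref{thm:weyl}, our bounds on the MC use its restriction to $N$ delays,
although the bounds on the MF hold at every delay.

\textit{Summary}.---We studied the memory of an i.i.d.\ uniform input under an
independent stationary noise that shares its pathway. At each degree $d$, the
bound $N/(1+r)$ improves asymptotically to $N/(1+rs_d)$, and the constant $s_d$ is
optimal. Immunity at every intensity extends to the noises of zero entropy and to
no others. At finite degree, immunity does not depend on the intensity. The degree
required can be any positive integer or infinite, and every value above $1$ occurs
for a noise with a flat PSD.

\clearpage
\onecolumngrid
\begin{center}
{\large\bfseries Supplementary materials: How far nonlinearity can protect memory\\
from stationary input noise in recurrent networks}
\end{center}

These sections contain the proofs. The assumptions of \textit{Methods} hold
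throughout. We write $\|\cdot\|$ for the $L^2$ norm and $L^2(z)$ for the
square-integrable functions of the noise. Logarithms are natural.

\section{Reduction to an estimation problem}

Define the error of estimating the noise at degree $d$ by
\begin{equation}
\Delta_d(r)=\inf_{F\in\cP_d(r)}\|z_0-F\|^2 .
\end{equation}
The space $\cA_d=\bigcap_{r>0}\cP_d(r)\cap L^2(z)$ is closed and increases with
$d$. This gives Eq.~(\ref{eq:monotone}) and $\Delta_d(r)\le s_d$.

\begin{prop}\label{prop:reduction}
Let $1\le d\le\infty$. Every network of degree at most $d$ satisfies
$M[u_{t-\tau}]\le1-r\Delta_d(r)$ for all $\tau$. The limit (\ref{eq:md}) exists,
and
\begin{equation}
m_d(r)=1-r\Delta_d(r)\ge\frac1{1+rs_d}.
\end{equation}
For $d=\infty$, networks of the form (\ref{eq:esn}) give the same limit.
\end{prop}

\begin{proof}
Since $u_0=y_0-\varepsilon z_0$ and $y_0\in\cP_d$, the squared distance from $u_0$
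to $\cP_d$ is $\varepsilon^2\Delta_d=r\Delta_d\,\EE u_0^2$. The space $\cP_d$ is
invariant under time shifts and contains every readout. This proves the bound on
the MF.

Conversely, given $\delta>0$, choose $F(y_{-L},\dots,y_L)$ with
$3\|u_0-F\|^2<r\Delta_d+\delta$. If $d<\infty$, choose it to be a polynomial of
degree at most $d$. Use $2L+1$ nodes as a delay line for $y$, one node to evaluate
$F$ on them, and all other nodes as a delay line for the result. Then
$M[u_{t-\tau}]\ge1-r\Delta_d-\delta$ for all but $O(L)$ of the delays $\tau<N$.
Letting $N\to\infty$ and then $\delta\to0$ gives $m_d=1-r\Delta_d$.

To obtain the form (\ref{eq:esn}), replace the first delay line by a chain of
$\tanh$ nodes. These hold bounded injective functions of $y_t,\dots,y_{t-2L}$.
Linear combinations of $\tanh$ units with biases are uniformly dense in the
continuous functions on a cube~\cite{cybenko}, and hence dense in $L^2$ of any
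probability measure on it. We may therefore take $F$ to be such a combination,
computed by one layer whose size does not depend on $N$. Feed $\lambda F$ into a
second chain of $\tanh$ nodes. Since $F$ is bounded, these nodes divided by
$\lambda$ tend uniformly to the delayed values of $F$ as $\lambda\to0$ with $N$
fixed. The same count of delays applies. The matrix $\bm W$ is nilpotent, so the
state is a function of the past of $y$.

Finally, with $z_0=a+n$ as in the main text, the variable
$u_0+\varepsilon n=y_0-\varepsilon a$ lies in $\cP_d$, and $n$ is independent of
$u_0$. Its best multiple explains the fraction $1/(1+rs_d)$ of the variance of
$u_0$.
\end{proof}

For $d=1$, let $\mu$ be the spectral measure of $z$ on $[0,1)$. Then
$\Delta_1(r)$ is the infimum of $\int|1-H|^2d\mu+r^{-1}\int|H|^2df$ over
trigonometric polynomials $H$, which are dense in $L^2(\mu+df)$. The pointwise
minimizer is $H=1$ on a Lebesgue-null set carrying the singular part of $\mu$, and
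$H=rS/(1+rS)$ elsewhere. This gives the formula for $m_1$ in the main text. A
linear delay line has exactly the MC in Eq.~(\ref{eq:guan}). It reaches $m_1$ in
the limit, because a linear $F$ can be evaluated by the readout.

\section{Networks of bounded degree}

In this section $d<\infty$. Let $\Pol_d$ be the real polynomials of total degree
at most $d$ in finitely many variables $\xi_t$, $t\in\mathbb Z$. For
$F\in\Pol_d$, put $\bar F(\xi)=\EE F(\xi+u)$. The difference $\bar F-F$ has lower
degree than $F$ and involves no new variables, so $F\mapsto\bar F$ is a bijection
of $\Pol_d$. The letter $\alpha$ denotes a multi-index, and its support is
$\{t:\alpha_t>0\}$.

\begin{lem}\label{lem:variance}
There is a constant $A$, depending only on $d$, such that for all $F\in\Pol_d$ and
all $\xi$,
\begin{equation}
A^{-1}\sum_{\alpha\ne0}\big(\partial^\alpha\bar F(\xi)\big)^2
\le\operatorname{Var}F(\xi+u)
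\le A\sum_{\alpha\ne0}\big(\partial^\alpha\bar F(\xi)\big)^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $Q_j$ be the polynomial of degree $j$ in one variable with
$\bar Q_j(\xi)=\xi^j/j!$, and let $Q_\alpha(u)=\prod_tQ_{\alpha_t}(u_t)$. For
fixed $\xi$,
\begin{equation}
F(\xi+u)=\sum_{|\alpha|\le d}\partial^\alpha\bar F(\xi)\,Q_\alpha(u)
\end{equation}
as polynomials in $u$, because the bijection turns this identity into Taylor's
formula for $\bar F$. We have $\EE Q_j(u_0)=0$ for $j\ge1$, so the $Q_\alpha(u)$
with different supports are orthogonal. Those with a given nonempty support are
linearly independent in $L^2$. Their Gram matrix depends only on $d$ and the size
of the support, which is at most $d$. Choose $A$ so that the eigenvalues of these
$d$ matrices lie in $[A^{-1},A]$.
\end{proof}

The constant does not depend on the number of variables, which allows us to pass
to limits. For $p\in\Pol_d$, define
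\begin{equation}
\cE(p)=\sum_{\alpha\ne0}\|\partial^\alpha p(z)\|^2 .
\end{equation}

\begin{thm}\label{thm:finite}
Let $d<\infty$. For every $r>0$,
\begin{equation}
\cP_d(r)\cap L^2(z)=\cA_d
=\big\{f:\ p_j(z)\to f\text{ in }L^2\text{ and }\cE(p_j)\to0
\text{ for some }p_j\in\Pol_d\big\}.
\label{eq:Ad}
\end{equation}
In particular, $m_d(r)=1$ for one $r$ if and only if $s_d=0$, and then $m_d(r)=1$
for all $r$. Moreover, $\Delta_d(r)\to s_d$ as $r\to0$.
\end{thm}

\begin{proof}
To $F\in\Pol_d$ associate $p(\xi)=\bar F(\varepsilon\xi)$. This is a bijection of
$\Pol_d$, and $\EE[F(y)\mid z]=p(z)$. For $f\in L^2(z)$,
\begin{equation}
\|F(y)-f\|^2=\|p(z)-f\|^2+V,\qquad V=\EE\operatorname{Var}(F(y)\mid z).
\label{eq:split}
\end{equation}
By Lemma~\ref{lem:variance}, $V$ is within a factor $A$ of
$\sum_{\alpha\ne0}\varepsilon^{-2|\alpha|}\|\partial^\alpha p(z)\|^2$. For fixed
$\varepsilon$, it follows that $V\to0$ if and only if $\cE(p)\to0$. The first and
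last sets in Eq.~(\ref{eq:Ad}) therefore coincide. The last does not depend on
$r$, so both equal $\cA_d$. The second statement follows because $m_d(r)=1$ means
$z_0\in\cP_d(r)$.

For the limit, choose $r_j\to0$ with $\varepsilon_j\le1$ along which $\Delta_d$
tends to its lower limit. Choose $F_j\in\Pol_d$ with
$\|F_j(y)-z_0\|^2\le\Delta_d(r_j)+1/j\le2$ at NSR $r_j$. By Eq.~(\ref{eq:split}),
$p_j(z)$ is bounded in $L^2$ and $\cE(p_j)\le2A\varepsilon_j^2\to0$. Pass to a
subsequence with a weak limit $f$. By Mazur's lemma, convex combinations of its
tails converge to $f$ in norm. Since $\cE$ is convex, it tends to $0$ on these
combinations, so $f\in\cA_d$. Hence
\begin{equation}
s_d\le\|f-z_0\|^2\le\liminf_j\|p_j(z)-z_0\|^2\le\liminf_{r\to0}\Delta_d(r).
\end{equation}
Together with $\Delta_d\le s_d$, this proves the claim.
\end{proof}

The next lemma supplies the lower bounds on $s_d$ in our examples.

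\begin{lem}\label{lem:test}
Let $J\subset\mathbb Z$ be finite. If a random variable $\psi\in L^4$ is
orthogonal to every monomial of degree at most $d$ in $(z_t)_{t\notin J}$,
including the constant, then $\psi$ is orthogonal to $\cA_d$.
\end{lem}

\begin{proof}
For $p\in\Pol_d$, let $p_J$ be $p$ with the variables in $J$ set to zero. Taylor's
formula gives $p_J(z)=p(z)+\sum_\alpha(-z)^\alpha\partial^\alpha p(z)/\alpha!$,
where the sum runs over the finitely many $\alpha\ne0$ supported in $J$ with
$|\alpha|\le d$. Since $\EE[\psi\,p_J(z)]=0$, the Cauchy--Schwarz inequality
yields
\begin{equation}
|\EE[\psi\,p(z)]|^2\le\cE(p)\sum_\alpha\|\psi z^\alpha\|^2 .
\end{equation}
The sum is finite and does not depend on $p$. Now apply Eq.~(\ref{eq:Ad}).
\end{proof}

\section{Networks of arbitrary degree}

We use the following standard facts~\cite{rokhlin}. Let $T$ be an invertible
measure-preserving map of a standard probability space, with Pinsker
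$\sigma$-algebra $\Pi$. Let $\xi_t=\xi_0\circ T^t$ take finitely many values.
\begin{enumerate}
\item The remote past $\mathcal T=\bigcap_k\sigma(\xi_t:t\le-k)$ is contained in
$\Pi$.
\item The entropy $H(\xi_0\mid\xi_{-1},\xi_{-2},\dots)$ is unchanged by further
conditioning on $\Pi$.
\item The maps $T$ and $T^k$, $k\ge1$, have the same Pinsker $\sigma$-algebra.
\end{enumerate}
The last two facts give
\[
H(\xi_0\mid\Pi)\ge H(\xi_0\mid\xi_{-k},\xi_{-2k},\dots)
\ge H(\xi_0\mid\xi_t:t\le-k)\longrightarrow H(\xi_0\mid\mathcal T).
\]
By the first fact, $\xi_0$ then has the same conditional law given $\Pi$ as given
$\mathcal T$. Thus
\begin{equation}
\EE[\xi_0\mid\Pi]=\lim_{k\to\infty}\EE[\xi_0\mid\xi_t:t\le-k]\quad\text{in }L^2 .
\label{eq:tail}
\end{equation}
The right side depends only on the process $\xi$. Approximating by finite-valued
functions, we obtain a consequence for every square-integrable stationary process
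$\xi$:

\medskip\noindent
(P) The variable $\EE[\xi_0\mid\Pi]$ is a function of $\xi$, and it is the same in
every system that contains $\xi$. It equals $\EE\xi_0$ if $\xi$ is i.i.d.
\medskip

From now on $\Pi$ is the Pinsker $\sigma$-algebra of the noise, and
$\sigma=\|z_0-\EE[z_0\mid\Pi]\|$. The next lemma says that observations with a
small information rate cannot bring the error much below $\sigma$. Its proof
samples the process at widely separated times, an idea familiar from the entropy
theory of mixing~\cite{rudolph}.

\begin{lem}\label{lem:information}
For every $\delta>0$ there is $\kappa>0$ with the following property. If $(z,o)$
is jointly stationary and $I(z;o_1,\dots,o_n)\le\kappa n$ for all $n$, then
$\|z_0-F\|\ge\sigma-\delta$ for every square-integrable function $F$ of $o$.
\end{lem}

\begin{proof}
Choose a finite-valued function $\xi_t$ of $z_t$ with $\|\xi_0-z_0\|\le\delta/4$,
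and let $B$ bound $|\xi_0|$. By Eq.~(\ref{eq:tail}), there is $k$ such that
$\cG=\sigma(\xi_{-k},\xi_{-2k},\dots)$ satisfies
\[
\|\xi_0-\EE[\xi_0\mid\cG]\|\ge\|\xi_0-\EE[\xi_0\mid\xi_t:t\le-k]\|
\ge\sigma-\delta/2 .
\]
Let $O=(o_{-L},\dots,o_L)$ and $O'=(o_{-L},\dots,o_{(n-1)k+L})$. Stationarity and
the chain rule give
\begin{align*}
n\,I(\xi_0;O\mid\cG)
&\le\sum_{j=0}^{n-1}I(\xi_{jk};O'\mid\xi_{(j-1)k},\xi_{(j-2)k},\dots)\\
&=I(\xi_0,\xi_k,\dots,\xi_{(n-1)k};O'\mid\cG)\le I(z;O')\le\kappa(nk+2L).
\end{align*}
Letting $n\to\infty$, we get $I(\xi_0;O\mid\cG)\le\kappa k$ for every $L$.
Pinsker's inequality then gives
\[
\big\|\EE[\xi_0\mid\cG,O]-\EE[\xi_0\mid\cG]\big\|\le B\sqrt{2\kappa k}.
\]
Choose $\kappa$ so that the right side is at most $\delta/4$. Every function $F$
of $O$ satisfies
\[
\|z_0-F\|\ge\|\xi_0-\EE[\xi_0\mid\cG,O]\|-\delta/4\ge\sigma-\delta .
\]
As $L$ varies, these functions are dense among the square-integrable functions of
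$o$.
\end{proof}

\begin{lem}\label{lem:capacity}
For every finite $J\subset\mathbb Z$, $I\big(z;(y_t)_{t\in J}\big)\le\varepsilon|J|$.
\end{lem}

\begin{proof}
By subadditivity of the differential entropy $\mathsf h$, the information is at
most $|J|(\mathsf h(y_0)-\log2)$. Direct integration gives
$\EE(|u_0+x|-1)_+\le x^2/4$ for every real $x$. Gibbs' inequality with the density
$\exp[-(|y|-1)_+/b]/(2+2b)$ therefore yields
\[
\mathsf h(y_0)-\log2\le\log(1+b)+\frac{\varepsilon^2}{4b}.
\]
Take $b=\varepsilon/2$.
\end{proof}

\begin{thm}\label{thm:pinsker}
We have $\lim_{r\to0}\Delta_\infty(r)=s_\infty=\sigma^2$. In particular,
$m_\infty(r)=1$ for all $r>0$ if and only if the noise has zero Kolmogorov--Sinai
entropy.
\end{thm}

\begin{proof}
Let $\Pi'$ be the Pinsker $\sigma$-algebra of the pair $(u,z)$. Applying (P) to
$u$ and to $z$ gives $\EE[y_0\mid\Pi']=\varepsilon\,\EE[z_0\mid\Pi]$. By (P)
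applied to $y$, this variable is a function of $y$. This holds for every $r$, so
$\EE[z_0\mid\Pi]\in\cA_\infty$ and $\Delta_\infty(r)\le s_\infty\le\sigma^2$.
Lemmas~\ref{lem:information} and~\ref{lem:capacity} with $o=y$ give
$\liminf_{r\to0}\Delta_\infty(r)\ge\sigma^2$.

Hence $m_\infty\equiv1$ if and only if $z_0$ is $\Pi$-measurable. Since $\Pi$ is
shift invariant, this means that the whole noise is $\Pi$-measurable, that is,
that it has zero entropy.
\end{proof}

The ``if'' part is Furstenberg's filtering theorem~\cite{furstenberg} in this
setting. Theorems~\ref{thm:finite} and~\ref{thm:pinsker}, with
Proposition~\ref{prop:reduction}, prove Eq.~(\ref{eq:slope}).

\section{The loss at finite degree under noise of positive entropy}

\begin{thm}\label{thm:exponential}
If the noise is bounded and has positive entropy, there is $c>0$ such that
$\Delta_d(r)\ge c^d(1+r)^{-3d/2}$ for all $d<\infty$ and $r>0$. For i.i.d.\
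uniform signs and $r\ge108$, $\Delta_d(r)\le2(27/r)^{d/2}$.
\end{thm}

\begin{proof}
We show that an accurate polynomial estimator would still work after most
observations are erased, which Lemma~\ref{lem:information} forbids.

Let $|z_0|\le B$. Positive entropy gives $\sigma>0$. Take $\kappa\le1$ from
Lemma~\ref{lem:information} with $\delta=\sigma/2$, and put
$\eta=\kappa/(1+\varepsilon)$. Let $\omega_t\in\{0,1\}$ be i.i.d.\ with mean
$\eta$, independent of $(u,z)$, and let $o_t=(\omega_t,\omega_ty_t)$. Conditioning
on $\omega$ and using Lemma~\ref{lem:capacity}, we get
$I(z;o_1,\dots,o_n)\le\eta\varepsilon n\le\kappa n$.

Given $F\in\Pol_d$, form $\tilde F$ by multiplying each monomial of $F(y)$ by
$\prod_t(\omega_t/\eta)$, where the product runs over the distinct times in that
monomial. Then $\tilde F$ is a function of $o$, so
\begin{equation}
\|\tilde F-z_0\|^2\ge\sigma^2/4 .
\label{eq:erased}
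\end{equation}

Let $\ell_j$ be the Legendre polynomials, orthonormal for the law of $u_0$. For
fixed $z$, we have the polynomial identity
$F(y)=\sum_{|\alpha|\le d}c_\alpha(z)\prod_t\ell_{\alpha_t}(y_t-v_t)$, and hence
\begin{equation}
\|F(y)-z_0\|^2=\|c_0-z_0\|^2+\sum_{\alpha\ne0}\|c_\alpha\|^2 .
\label{eq:parseval}
\end{equation}
The map $F\mapsto\tilde F$ is the tensor product over $t$ of the maps
$f\mapsto f(0)+(\omega_t/\eta)(f(y_t)-f(0))$. Therefore
\[
\tilde F=\sum_\alpha c_\alpha\prod_t\tilde\ell_{\alpha_t,t},\qquad
\tilde\ell_{j,t}=\ell_j(-v_t)+\frac{\omega_t}{\eta}
\big(\ell_j(u_t)-\ell_j(-v_t)\big).
\]
Given $z$, these factors are independent for different $t$, and
$\tilde\ell_{0,t}=1$. For $j\ge1$, they have conditional mean $0$ and conditional
second moment at most $(1+\ell_j(-v_t)^2)/\eta$. Laplace's integral for the
Legendre polynomials gives $|\ell_j(x)|\le\sqrt{2j+1}\,(1+2|x|)^j$. With
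$R=1+2\varepsilon B$, the second moment is thus at most
$(2j+2)R^{2j}/\eta\le(4R^2/\eta)^j$.

Terms with different supports are conditionally orthogonal, and at most $2^d$
multi-indices share a support. The Cauchy--Schwarz inequality within each support
and Eq.~(\ref{eq:parseval}) give
\[
\|\tilde F-z_0\|^2\le(8R^2/\eta)^d\,\|F(y)-z_0\|^2 .
\]
With Eq.~(\ref{eq:erased}), we conclude
\begin{equation}
\Delta_d(r)\ge\frac{\sigma^2}{4}
\left(\frac{\kappa}{8(1+\varepsilon)(1+2\varepsilon B)^2}\right)^d,
\end{equation}
which implies the first claim.

For signs, $r\ge108$ means $\varepsilon\ge6$. Put $Y=y_0/\varepsilon$. Then
$|Y|\le7/6$, $|1-Y^2|\le3/\varepsilon\le1/2$, and
\[
z_0=\frac{Y}{|Y|}=Y\sum_{j\ge0}4^{-j}\binom{2j}{j}(1-Y^2)^j .
\]
The terms $j<k=\lceil d/2\rceil$ form a polynomial of degree at most $d$. The
remaining coefficients are at most $1/2$, so the remainder is at most
$\frac76(3/\varepsilon)^k$. Its square is at most $2(27/r)^{d/2}$.
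\end{proof}

\section{Polynomial-phase noise}\label{sec:weyl}

Let $k\ge1$, let $\phi_t$ be given by Eq.~(\ref{eq:phase}), and write
$\ee(x)=\exp(2\pi ix)$. A time shift acts on $(\theta_0,\dots,\theta_{k-1})$ by a
unipotent integer matrix and a translation. It preserves the uniform law, so
$\phi$ is stationary. For finitely supported integers $c_t$,
\begin{equation}
\EE\,\ee\Big(\sum_tc_t\phi_t\Big)=0\quad\text{unless}\quad
\sum_tc_tt^l=0\ \text{ for all }0\le l<k .
\label{eq:moments}
\end{equation}
By the Vandermonde determinant, any $k$ of the $\phi_t$ are therefore independent
and uniform. Polynomials are a classical source of such independence~\cite{joffe},
and $k$-wise independent processes of zero entropy were constructed in
Ref.~\cite{flaminio}. We recover the phase from products of lagged samples, as is
customary for polynomial-phase signals~\cite{peleg}. The point below is that the
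degree used matches the lower bound exactly.

\begin{lem}\label{lem:average}
Let $t_1,\dots,t_q$ be distinct nonzero integers. Let $c_1,\dots,c_q$ be nonzero
integers with $\sum_ic_it_i^l=0$ for $1\le l<k$, and put $D=\sum_ic_it_i^k$. Let
$g_1,\dots,g_q\in L^{2q}(\mathbb R/\mathbb Z)$, with Fourier coefficients
$\hat g_i$. Let $\gamma$ be uniform on $[0,1)$ and independent of $\theta$, and
let $\zeta$ be a stationary process with finite moments, independent of
$(\gamma,\theta)$. Suppose that no integer vector $b\ne c$ satisfies
\begin{equation}
\sum_i(b_i-c_i)t_i^l=0\qquad(1\le l\le k).
\label{eq:unique}
\end{equation}
If $\zeta=0$, it suffices to suppose this for vectors with
$\prod_i\hat g_i(b_i)\ne0$. Then, in $L^2$,
\begin{equation}
\frac1n\sum_{h=1}^n\ee(-\gamma Dh^k)\prod_{i=1}^q
\big(g_i(\phi_{ht_i})+\zeta_{ht_i}\big)
\longrightarrow\ee\Big(\phi_0\sum_ic_i\Big)\prod_{i=1}^q\hat g_i(c_i).
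\label{eq:average}
\end{equation}
\end{lem}

\begin{proof}
The Fej\'er means of $g_i$ converge in $L^{2q}$ and introduce no new frequencies.
By H\"older's inequality, replacing the $g_i$ by these means changes both sides by
an amount that is small uniformly in $n$. We may therefore assume that the $g_i$
are trigonometric polynomials.

Expanding the product gives finitely many averages. Each is a constant times
\[
\frac1n\sum_{h=1}^n\chi_h\prod_{i\in I}\zeta_{ht_i},\qquad
\chi_h=\ee\Big(\sum_ib_i\phi_{ht_i}-\gamma Dh^k\Big),
\]
where $I\subset\{1,\dots,q\}$ and $b_i=0$ for $i\in I$. Here $\chi_h$ is a
character of the uniform variable $(\theta_0,\dots,\theta_{k-1},\gamma)$. Its
frequency is $\sum_ib_i$ in $\theta_0$, and $h^l\sum_i(b_i-c_i)t_i^l$ in the
coordinates $l=1,\dots,k$.

If $b\ne c$, these characters are distinct for distinct $h$. The summands are then
orthogonal, and the average has norm $O(n^{-1/2})$. If $b=c$, then $I$ is empty
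and $\chi_h=\ee(\phi_0\sum_ic_i)$ for every $h$.
\end{proof}

By Fatou's lemma, for almost every fixed $\gamma$ the convergence
(\ref{eq:average}) holds along a subsequence.

\begin{thm}\label{thm:weyl}
Let $k\ge2$. Let $g$ be the quantile function of an atomless law with mean $0$,
variance $1$, and finite moments. The noise $z_t=g(\phi_t)$ is white and has the
following properties.
\begin{enumerate}
\item For almost every $\gamma$, $m_d(r)=1$ for all $d\ge k$ and all $r$.
\item For $d<k$ and all $r$, $m_d(r)$ has the same value as for i.i.d.\ noise with
the same marginal law.
\item Suppose that $r$ is an integer and $v_0$ is distributed as a sum of $r$
independent copies of $u_0$. Then $m_d(r)=1/(1+r)$ for $d<k$, and every $N$-node
network of degree below $k$ satisfies
$\sum_{\tau=0}^\infty M[u_{t-\tau}]\le N/(1+r)$.
\end{enumerate}
\end{thm}

\begin{proof}
The noise is pairwise independent, hence white.

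(1) The function $g$ is strictly increasing on $(0,1)$. Comparing each positive
half-period of the sine with the following negative one shows that
$\int_0^1g(x)\sin(2\pi jx)\,dx<0$ for $j\ge1$. Thus $\hat g(j)\ne0$ for all
$j\ne0$.

Fix $r$ and an integer $j\ge1$. Apply Lemma~\ref{lem:average} with
\begin{equation}
q=k,\qquad t_i=i,\qquad c_i=j(-1)^{i+1}\binom ki,\qquad
g_i=\varepsilon g,\qquad \zeta=u .
\end{equation}
A $k$th difference annihilates polynomials of degree below $k$, so $\sum_ic_i=j$
and $\sum_ic_ii^l=0$ for $1\le l<k$. The matrix $(i^l)_{1\le i,l\le k}$ is
invertible, so Eq.~(\ref{eq:unique}) forces $b=c$.

For fixed $\gamma$, the left side of Eq.~(\ref{eq:average}) is a polynomial of
degree $k$ in $y$. The right side is a nonzero multiple of $\ee(j\phi_0)$. For
almost every $\gamma$, the closed space $\cP_k(r)$ therefore contains
$\cos2\pi j\phi_0$ and $\sin2\pi j\phi_0$ for all $j$, and so it contains
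$g(\phi_0)$. Theorem~\ref{thm:finite} extends this to all $r$. This part of the
proof also holds for $k=1$.

(2) Let $R(y_0)$ be the orthogonal projection of $u_0$ onto the polynomials of
degree at most $d$ in $y_0$. A monomial of degree at most $d$ in $y$ is a power of
$y_0$ times a factor that involves at most $k-1$ other times. That factor is
independent of $(u_0,z_0)$. Hence $u_0-R(y_0)$ is orthogonal to $\cP_d$, and
$m_d(r)=1-3\|u_0-R(y_0)\|^2$. The same argument applies to i.i.d.\ noise.

(3) By symmetry among the $1+r$ summands of $y_0$, we have
$\EE[u_0\mid y_0]=y_0/(1+r)$. Thus $R(y_0)=y_0/(1+r)$ and $m_d(r)=1/(1+r)$. Let
$P$ be the orthogonal projection onto the span of the $N$ nodes at time $t$. By
the orthogonality in (2),
\[
M[u_{t-\tau}]=3\|Pu_{t-\tau}\|^2=\frac{3\|Py_{t-\tau}\|^2}{(1+r)^2}.
\]
The variables $y_{t-\tau}$ are orthogonal with squared norm $(1+r)/3$, and $P$ has
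rank at most $N$. Bessel's inequality gives
$\sum_\tau\|Py_{t-\tau}\|^2\le N(1+r)/3$, which proves the claim.
\end{proof}

\section{Noise with a prescribed sequence of constants}

\subsection{A zero-entropy noise that resists every finite degree}

\begin{lem}\label{lem:code}
There are a finite-valued white noise $z^*$ of zero entropy and integers
$n_d\ge1$ such that, for every $d\ge1$, the variable $z^*_0$ is independent of any
$d$-tuple of the variables $z^*_t$ with $|t|\ge n_d$.
\end{lem}

\begin{proof}
We concatenate Reed--Solomon codes. Let $\mathcal C_1=\{\pm1,\pm3\}/\sqrt5$,
viewed as $q_1=4$ words of length $n_1=1$. Suppose that $\mathcal C_k$ consists of
$q_k\ge2k+2$ words of length $n_k$, with $q_k$ a power of $2$. Identify
$\mathcal C_k$ with the field of order $q_k$. For each polynomial of degree at
most $k$ over this field, concatenate its values at $2k+2$ fixed distinct points.
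These words form $\mathcal C_{k+1}$. Then
\[
q_{k+1}=q_k^{k+1}\ge2k+4,\qquad n_{k+1}=(2k+2)n_k,\qquad
\frac{\log q_k}{n_k}=2^{1-k}\log4\to0 .
\]

A word of $\mathcal C_K$ splits into $k$-blocks of length $n_k$ for each $k\le K$.
We claim that, in a uniformly random word, any $k+1$ or fewer $k$-blocks are
independent and uniform on $\mathcal C_k$. This is trivial for $k=K$, and we
proceed downward in $k$. The chosen blocks lie in at most $k+1$ blocks of level
$k+1$, which are independent and uniform. Within each of those, the chosen blocks
are independent and uniform by polynomial interpolation.

Now partition $\mathbb Z$ into nested grids of intervals of lengths $n_k$, with
compatible uniformly random offsets. Almost surely, the intervals containing $0$
exhaust $\mathbb Z$. Given the grids, fill the level-$k$ interval containing $0$
with a uniform word of $\mathcal C_k$. By the claim, these laws are consistent in
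$k$, so they define a process $z^*$. Every grid interval carries a uniform word,
so the construction does not depend on the origin, and $z^*$ is stationary.

A window of length $n_k$ meets at most two $k$-blocks and thus takes at most
$n_kq_k^2$ values. The entropy is therefore zero. The claim for $k=1$ shows that
$z^*$ is white, with mean $0$ and variance $1$. Finally, $d$ times with
$|t|\ge n_d$ lie in at most $d$ blocks of level $d$, none of which contains $0$.
Given the grids and these blocks, $z^*_0$ is still uniform on $\mathcal C_1$.
\end{proof}

\subsection{Superposition}

\begin{thm}\label{thm:profile}
For every sequence $1\ge\rho_1\ge\rho_2\ge\dots\ge\rho_\infty\ge0$, there is a
noise with $s_d=\rho_d$ for all $1\le d\le\infty$. If $\rho_1=1$, it can be chosen
white.
\end{thm}

\begin{proof}
Put $\rho_0=1$, $p_k=\rho_{k-1}-\rho_k$, and $p_*=\lim_k\rho_k-\rho_\infty$. Let
$z^{(k)}_t=\sqrt3(2\phi_t-1)$, where $\phi$ is a phase of degree $k$ with leading
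coefficient $\gamma_k$. Let $z^*$ be as in Lemma~\ref{lem:code}, and let
$z^{\rm iid}$ be i.i.d.\ uniform signs. Take all these processes independent, and
set
\begin{equation}
z=\sum_{k\ge1}\sqrt{p_k}\,z^{(k)}+\sqrt{p_*}\,z^*+\sqrt{\rho_\infty}\,z^{\rm iid}.
\end{equation}
The components are uniformly bounded and the squared weights sum to $1$. By
Hoeffding's inequality, $z_0$ has finite moments. All components except $z^{(1)}$
are white, so $z$ is white if $\rho_1=1$.

\emph{Upper bound for $d<\infty$.} Choose the $\gamma_k$ independently and
uniformly. For each $k$ with $p_k>0$, repeat the proof of
Theorem~\ref{thm:weyl}(1) with $\zeta=y-\varepsilon\sqrt{p_k}\,z^{(k)}$. Apply
Fatou's lemma to the mean-square error conditional on all the $\gamma_k$. For
almost every choice of these coefficients, we obtain
$\sqrt{p_k}\,z^{(k)}_0\in\cP_k(r)$ for all $k$ and all $r\in\{1,1/2,1/3,\dots\}$.
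For almost every choice, each $z^{(k)}$ also has zero entropy, by
Theorems~\ref{thm:weyl}(1) and~\ref{thm:pinsker}. Fix a choice with both
properties, and put
\[
\psi=z_0-\sum_{k\le d}\sqrt{p_k}\,z^{(k)}_0,\qquad
\EE\psi^2=\EE[\psi z_0]=\rho_d .
\]
Then $\Delta_d(1/j)\le\rho_d$ for all integers $j\ge1$, and
Theorem~\ref{thm:finite} gives $s_d\le\rho_d$.

\emph{Lower bound for $d<\infty$.} Each component of $\psi$ is centered and is
independent of any $d$-tuple of the $z_t$ with $|t|\ge n_d$. For $z^{(k)}$ with
$k>d$ this follows from $k$-wise independence, for $z^*$ from
Lemma~\ref{lem:code}, and for $z^{\rm iid}$ it is immediate. By
Lemma~\ref{lem:test}, $\psi$ is orthogonal to $\cA_d$. Hence
$\rho_d=\EE[\psi(z_0-a)]\le\sqrt{\rho_ds_d}$, and so $s_d\ge\rho_d$.

\emph{The case $d=\infty$.} By (P), we may compute $\EE[z_0\mid\Pi]$ in the system
generated by all the components. The $z^{(k)}$ and $z^*$ have zero entropy, so
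they are measurable with respect to its Pinsker $\sigma$-algebra. The i.i.d.\
component has conditional mean $0$. Thus
$z_0-\EE[z_0\mid\Pi]=\sqrt{\rho_\infty}\,z^{\rm iid}_0$, and
$s_\infty=\rho_\infty$ by Theorem~\ref{thm:pinsker}.
\end{proof}

\section{Chirp noise}

An \emph{ideal solution of size $k$} is a pair of different multisets $U,V$ of $k$
integers whose power sums agree for the exponents $1,\dots,k-1$. We use the
consequence of Newton's identities that a multiset of size $j$ is determined by
its first $j$ power sums.

\begin{thm}\label{thm:chirp}
Let $k\ge2$ and $z_t=\sqrt2\cos2\pi\phi_t$. Then $s_d=1$ for $d<2k-1$. If there is
no ideal solution of size $k$, then $s_{2k-1}=1$. If there is one, then
$s_{2k-1}=0$ for almost every $\gamma$.
\end{thm}

\begin{proof}
Suppose that $\EE[z_0z_{t_1}\cdots z_{t_j}]\ne0$, where the $t_i$ are nonzero and
may repeat. Expand the cosines and apply Eq.~(\ref{eq:moments}). The list
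$0,t_1,\dots,t_j$ then splits into two multisets of equal size $(j+1)/2$, with
equal power sums up to exponent $k-1$. They are different, since only one contains
$0$. Their size is therefore at least $k$. Thus $j\ge2k-1$, and equality gives an
ideal solution. Lemma~\ref{lem:test} with $J=\{0\}$ and $\psi=z_0$ proves the
first two claims.

Now let $U,V$ be an ideal solution. By Newton's identities, the monic polynomials
with roots $U$ and $V$ differ by a nonzero constant. Hence $U$ and $V$ are
disjoint, and the two polynomials have a common derivative of degree $k-1$. If
every element of $U$ and $V$ were repeated, this derivative would have at least
$k/2+k/2$ roots counted with multiplicity, which is impossible. After a
translation and possibly an exchange, we may therefore assume that $0$ occurs
exactly once in $V$.

Let $t_1,\dots,t_q$ be the other distinct elements of $U$ and $V$. Let $c_i$ be
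the multiplicity of $t_i$, taken positive in $U$ and negative in $V$. Then
\[
\sum_ic_i=1,\qquad\sum_i|c_i|=2k-1,\qquad\sum_ic_it_i^l=0\quad(1\le l<k).
\]
We apply Lemma~\ref{lem:average} with $\zeta=0$ and $g_i(x)=\cos2\pi c_ix$. Only
vectors with $b_i=\pm c_i$ need to be checked. If such a vector satisfies
Eq.~(\ref{eq:unique}), the indices with $b_i=-c_i$ select submultisets of $U$ and
$V$ with equal power sums up to exponent $k$. Padded with zeros to size $k$, these
must coincide. They are disjoint and consist of nonzero integers, so both are
empty and $b=c$.

The limit in Eq.~(\ref{eq:average}) is thus $2^{-q}\ee(\phi_0)$. With the
Chebyshev polynomials $T_j$, define
\begin{equation}
p_n(z)=\frac{2^q\sqrt2}{n}\sum_{h=1}^n\cos(2\pi\gamma Dh^k)
\prod_{i=1}^qT_{|c_i|}\big(z_{ht_i}/\sqrt2\big).
\end{equation}
This polynomial has degree at most $2k-1$. Taking real parts in
Eq.~(\ref{eq:average}) shows that, for almost every $\gamma$, $p_n(z)\to z_0$
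along a subsequence. Each variable occurs in at most $q$ of the $n$ summands, and
$z$ is bounded. There are therefore $O(n)$ nonzero derivatives
$\partial^\alpha p_n(z)$ with $\alpha\ne0$, each of size $O(1/n)$. Hence
$\cE(p_n)=O(1/n)$, and Eq.~(\ref{eq:Ad}) gives $z_0\in\cA_{2k-1}$.
\end{proof}

\end{document}
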